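# Sharp Triangle Inequalities and an Optimal Correction for the Transport-based Comparison of Soft Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transport-based measure $d^E_\alpha$ of Campagner, Ciucci and Denœux extends a base metric on hard clusterings to soft clusterings, with a parameter $\alpha\in[0,1]$ that prices ambiguity. Their main theorem states that it is a metric for $\alpha\ge 1/2$, and that it satisfies the triangle inequality up to a factor $1/(2\alpha)$ for $0<\alpha<1/2$. In this article, we show that both statements are false: for the Rand and partition distances, with at least four objects and three clusters, the least factor is exactly $(1+\alpha)/(2\alpha)$. We then construct a corrected measure that has the stated properties, in a stronger form, for every base metric. It agrees with $d^E_\alpha$ for $\alpha\in\{0,1\}$ and whenever one clustering is hard, and its constants are optimal among all measures with the latter property. Finally, we prove that both measures are #P-hard to compute exactly between fuzzy clusterings with two clusters, for the Rand and partition distances. This answers a question of the same authors for these two distances.

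*Key words:* Soft clustering, Evidential clustering, Optimal transport, Triangle inequality, Computational complexity

## 1. Introduction

A soft clustering records uncertainty about the assignment of objects to clusters. An object may be assigned to a set of clusters (rough clustering), to a probability distribution over clusters (fuzzy clustering), or to a probability distribution over sets of clusters (evidential clustering). A measure for comparing such outputs should satisfy the triangle inequality as nearly as possible. Otherwise, two results that are both close to a third may be far from each other.

Campagner, Ciucci and Denœux [3] gave a general construction of such measures. They compare two rough clusterings by averaging the Hausdorff distance and the minimum distance between their sets of compatible hard clusterings, with weights $\alpha$ and $1-\alpha$. They then pass to evidential clusterings by optimal transport. Their main theorem [3, Theorem 3.2] asserts that the resulting measure $d^E_\alpha$ is a metric if $\alpha\ge1/2$, and a $\rho$-relaxed metric if $\rho\ge1$ and $\alpha\ge 1/(2\rho)$.

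These assertions fail already for four objects (Example 3.1). Two questions follow: which inequalities does $d^E_\alpha$ satisfy, and which inequalities can any measure achieve if it prices ambiguity in the same way?

In this article, we answer both questions. We place $d^E_\alpha$ in a two-parameter family and determine the sharp constants of every member in three forms of the triangle inequality (Sections 3.1 and 3.2). This identifies a corrected measure $D^E_\alpha$ with the following properties, for every base metric.

- It equals $d^E_\alpha$ when $\alpha\in\{0,1\}$, when one clustering is hard, and when both are fuzzy.
- It is a metric for $\alpha\ge1/2$.
- For $0<\alpha<1/2$, it satisfies the triangle inequality with factor $1/(2\alpha)$ along chains of any length, where [3] asserts this for two steps. Moreover, its power $\log 2/\log(1/\alpha)$ is a metric.

No measure that agrees with $d^E_\alpha$ against hard clusterings has better constants, whatever the base metric (Section 3.3). For $\alpha\ge1/2$ we also prove uniqueness on rough clusterings, among formulas in the minimum distance and the two directed Hausdorff distances that work for every base metric.

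Finally, [3] asks for which base distances the measure can be computed in polynomial time between fuzzy clusterings. We prove #P-hardness for the two distances studied there, the Rand and partition distances (Section 4).

## 2. Background and Related Work

We recall some weakenings of the triangle inequality in Section 2.1, soft clusterings in Section 2.2, and the existing comparison measures in Section 2.3.

### 2.1. Metric Spaces

A *semi-metric* is a symmetric non-negative function $\Delta$ of two arguments that vanishes exactly on the diagonal. We say that a semi-metric $\Delta$ is:

- *$\rho$-relaxed* if $\Delta(x,z)\le\rho\,(\Delta(x,y)+\Delta(y,z))$ for all $x,y,z$;
- *$K$-strong* if $\Delta(x,z)\le\Delta(x,y)+K\Delta(y,z)$ for all $x,y,z$;
- *within a factor $\Lambda$ of a metric* if $g\le\Delta\le\Lambda g$ for some metric $g$.

The second notion is the strong $b$-metric of Kirk and Shahzad [12]. The third was studied by Fagin et al. [8]. It implies, for every $N$,

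$$\Delta(y_0,y_N)\le\Lambda\sum_{i=1}^N\Delta(y_{i-1},y_i).\tag{1}$$

Taking a power to recover a metric is a classical device [13]. We use the following elementary form.

**Lemma 2.1.** *Let $\Delta$ be $K$-strong, with $K\ge1$. Then $\Delta$ is $\frac{1+K}{2}$-relaxed, and $\Delta^p$ is a metric for $0<p\le\log2/\log(1+K)$.*

*Proof.* By symmetry, the factor $K$ may be placed on either term. Averaging the two inequalities gives the first claim.

For the second, place $K$ on the smaller term. It then suffices to show that $1+Kz\le(1+z^p)^{1/p}$ for $z\in[0,1]$. This holds at $z=0$ and at $z=1$. The right side is concave, because $p\le1$ and its derivative $(1+z^{-p})^{1/p-1}$ is non-increasing. □

### 2.2. Clustering

Let $X$ be a set of $n\ge2$ objects and $\Omega=\{1,\dots,k\}$ a set of $k\ge2$ clusters. A *hard clustering* is a map $X\to\Omega$, written as a tuple and identified with the partition it induces. A *base metric* is any metric $d$ on these partitions. We do not require it to be normalized.

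The *Rand distance* [15] is the fraction of pairs of objects that are together in exactly one of the two partitions. The *partition distance* $d_\pi$ [5] is the least number of objects that must change cluster to turn one partition into the other, divided by $n-1$. For two tuples with entries in $\{1,2\}$ that differ in $t$ places,

$$1-\mathsf{Rand}=\frac{2t(n-t)}{n(n-1)},\qquad d_\pi=\frac{\min\{t,n-t\}}{n-1}.\tag{2}$$

A *rough clustering* $R$ gives each object a non-empty set $R(x)\subseteq\Omega$. We identify $R$ with the set $C(R)$ of partitions obtained by choosing one label from each $R(x)$.

An *evidential clustering* $M$ gives each object a probability distribution $m_x$ on the non-empty subsets of $\Omega$. It is *fuzzy* if every $m_x$ is supported on singletons. As in [3], $M$ defines the distribution

$$m_M(R)=\prod_{x\in X}m_x(R(x))$$

on rough clusterings. We identify evidential clusterings that induce the same distribution on sets of partitions, since the measures below depend only on that distribution.

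### 2.3. Clustering Comparison Measures

The *directed Hausdorff distance* between rough clusterings is

$$e(R_1,R_2)=\max_{a\in C(R_1)}\ \min_{b\in C(R_2)}d(a,b).$$

The measures of [3] are

$$d^R_0(R_1,R_2)=\min_{a\in C(R_1),\,b\in C(R_2)}d(a,b),\qquad d^R_1(R_1,R_2)=\max\{e(R_1,R_2),e(R_2,R_1)\},$$

and $d^R_\alpha=\alpha d^R_1+(1-\alpha)d^R_0$. Any cost $f^R$ on pairs of rough clusterings has a *transport extension*

$$f^E(M_1,M_2)=\min_\sigma\sum_{R_1,R_2}\sigma(R_1,R_2)\,f^R(R_1,R_2),\tag{3}$$

where $\sigma$ ranges over the couplings of $m_{M_1}$ and $m_{M_2}$. It agrees with $f^R$ on rough clusterings. The transport-based measure $d^E_\alpha$ is the extension of $d^R_\alpha$.

The meaning of $\alpha$ comes from comparisons with a hard ground truth. There, $d^E_\alpha$ is the $\alpha$-weighted average of the upper and lower expected distances (cf. [3, Theorem 3.3]), which is the Hurwicz criterion for belief functions [11]. We isolate this property.

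**Definition 2.1.** *A symmetric function $\Delta$ on pairs of rough clusterings is* $\alpha$-calibrated *if, for every hard clustering $a$ and rough clustering $R$,*

$$\Delta(a,R)=\alpha\max_{b\in C(R)}d(a,b)+(1-\alpha)\min_{b\in C(R)}d(a,b).$$

Earlier pseudo-metrics for fuzzy and evidential clusterings [6, 10] are based on pair counting. The distributional measures of [2, 4] apply to any base metric, but their upper index does not vanish on the diagonal in general [2]. To our knowledge, Theorem 3.2 of [3] has not previously been corrected or sharpened.

The ingredients of our correction are classical. The sum of the two directed distances goes back to Pompeiu [14], and their minimum is among the combinations compared by Dubuisson and Jain [7].

## 3. A Two-parameter Family of Transport-based Measures

The minimum distance $d^R_0$ vanishes both when one set contains the other and when the two sets merely overlap. In the second case it makes $d^R_\alpha$ too small. We therefore introduce a third quantity that separates the two cases. We treat rough clusterings in Section 3.1, general soft clusterings in Section 3.2, and optimality in Section 3.3.

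### 3.1. Comparison between Rough Clusterings

Let

$$h(R_1,R_2)=\min\{e(R_1,R_2),e(R_2,R_1)\}.$$

Then $d^R_0\le h\le d^R_1$, and $h$ vanishes exactly when $C(R_1)$ and $C(R_2)$ are nested.

**Definition 3.1.** *For $\alpha\in[0,1]$ and $0\le\beta\le1-\alpha$, let*

$$d^R_{\alpha,\beta}=\alpha\, d^R_1+\beta\, h+(1-\alpha-\beta)\,d^R_0 .$$

*The* corrected measure *is the member with $\beta=\min\{\alpha,1-\alpha\}$, that is,*

$$D^R_\alpha=\begin{cases}\alpha\,(d^R_1+h)+(1-2\alpha)\,d^R_0,&\alpha\le1/2,\\ \alpha\, d^R_1+(1-\alpha)\,h,&\alpha\ge1/2.\end{cases}\tag{4}$$

*Their transport extensions are denoted by $d^E_{\alpha,\beta}$ and $D^E_\alpha$.*

The original measure is the member with $\beta=0$. The correction preserves the interval $[d^E_0,d^E_1]$ proposed in [3], as well as all evaluations against a hard ground truth.

**Proposition 3.1.** *We have $D^E_0=d^E_0$ and $D^E_1=d^E_1$. If one of $M_1,M_2$ is hard, or both are fuzzy, then $d^E_{\alpha,\beta}(M_1,M_2)=d^E_\alpha(M_1,M_2)$. Every $d^R_{\alpha,\beta}$ is $\alpha$-calibrated.*

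*Proof.* The first claim follows from (4). If $a$ is hard, then $h(a,R)=d^R_0(a,R)=\min_{b\in C(R)}d(a,b)$ and $d^R_1(a,R)=\max_{b\in C(R)}d(a,b)$. This gives calibration. Under either assumption on $M_1,M_2$, every pair with positive mass in (3) has a hard member, so the two costs agree on it. □

For $\alpha>0$, put

$$\theta=\min\{\alpha,\beta\},\qquad K=\frac{1-\theta}{\alpha},\qquad \rho=\max\left\{\frac1{2\alpha},\ \frac{1+\alpha}{2\alpha+\beta}\right\},\qquad\Lambda=\frac1{\alpha+\theta}.\tag{5}$$

Since $\alpha+\beta\le1$, each of $K,\rho,\Lambda$ is at least 1.

**Theorem 3.1.** *Let $0<\alpha\le1$ and $0\le\beta\le1-\alpha$. For every base metric, $d^R_{\alpha,\beta}$ is a semi-metric which is $K$-strong, $\rho$-relaxed and within a factor $\Lambda$ of a metric, with the constants (5).*

*Proof.* Write $\Delta=d^R_{\alpha,\beta}$ and $\lambda=1-\alpha-\beta$. The function $\Delta$ is symmetric and satisfies $\alpha d^R_1\le\Delta\le d^R_1$, so it is a semi-metric.

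Fix $R_1,R_2,R_3$. For $i=1,2$, let

$$s_i=e(R_i,R_{i+1}),\qquad t_i=e(R_{i+1},R_i),\qquad u_i=d^R_0(R_i,R_{i+1}),$$

and let $H_i=\max\{s_i,t_i\}$ and $h_i=\min\{s_i,t_i\}$. Let $s,t,u$ be the corresponding quantities for $(R_1,R_3)$. Then

$$s\le s_1+s_2,\qquad t\le t_1+t_2,\qquad u\le u_1+s_2,\qquad u\le u_2+t_1.\tag{6}$$

The first two inequalities follow by passing twice to a nearest point. For the third, take a closest pair in $C(R_1)\times C(R_2)$; its second member is within $s_2$ of $C(R_3)$. The fourth is symmetric.

*The constant $K$.* We have

$$\Delta(R_1,R_3)=\theta(s+t)+(\alpha-\theta)\max\{s,t\}+(\beta-\theta)\min\{s,t\}+\lambda u,$$

with non-negative coefficients, and similarly for $\Delta(R_1,R_2)$. By (6), $s+t$ exceeds $s_1+t_1$ by at most $H_2+h_2$. Each of the other three quantities exceeds its counterpart by at most $H_2$. Hence

$$\Delta(R_1,R_3)-\Delta(R_1,R_2)\le(1-\theta)H_2+\theta h_2\le K(\alpha H_2+\beta h_2)\le K\Delta(R_2,R_3).$$

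*The constant $\rho$.* If $\beta\ge\alpha$, Lemma 2.1 gives the factor $(1+K)/2=1/(2\alpha)\le\rho$. Assume now that $\beta<\alpha$. Exchanging $R_1$ and $R_3$ if necessary, assume also that $s\ge t$. Split $\lambda=\lambda_1+\lambda_2$ so that

$$0\le\lambda_1\le\min\{\rho\alpha-\beta,\ (\rho-1)(\alpha+\beta)\},\qquad0\le\lambda_2\le(\rho-1)\alpha.$$

These upper bounds are non-negative. Their sum is at least $\lambda$, because $2\rho\alpha\ge1$ and $\rho(2\alpha+\beta)\ge1+\alpha$. Thus the split exists. By (6),

$$\Delta(R_1,R_3)=\alpha s+\beta t+\lambda u\le\big[\alpha s_1+(\beta+\lambda_1)t_1+\lambda_2u_1\big]+\big[(\alpha+\lambda_2)s_2+\beta t_2+\lambda_1u_2\big].$$

In the $i$-th bracket, the coefficients of $s_i$ and $t_i$ are each at most $\rho\alpha$, and their sum is at most $\rho(\alpha+\beta)$. That bracket is therefore at most

$$\rho\alpha(H_i-h_i)+\rho(\alpha+\beta)h_i+\lambda u_i\le\rho\,\Delta(R_i,R_{i+1}).$$

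*The constant $\Lambda$.* By (6), both $d^R_1$ and $d^R_1+h$ are metrics. Hence so is

$$g^R=(\alpha-\theta)d^R_1+\theta(d^R_1+h)=\alpha d^R_1+\theta h.$$

We have $0\le\Delta-g^R\le(1-\alpha-\theta)h$ and $h\le g^R/(\alpha+\theta)$. Thus $g^R\le\Delta\le\Lambda g^R$. □

**Example 3.1.** Let $n\ge4$ and $k\ge3$, and consider

$$a=(1,1,1,\dots,1,3),\qquad b=(2,1,1,\dots,1,3),\qquad c=(2,3,1,\dots,1,3).$$

Passing from $a$ to $b$ changes the status of the $n-2$ pairs $\{x_1,x_j\}$ with $2\le j<n$. Passing from $b$ to $c$ changes the $n-2$ different pairs $\{x_2,x_j\}$ with $3\le j\le n$. Each step moves one object. Passing from $a$ to $c$ requires two moves, since $x_1,x_2,x_3$ must be separated. For both the Rand and the partition distance, therefore,

$$d(a,b)=d(b,c)=\delta,\qquad d(a,c)=2\delta$$

for some $\delta>0$. Let

$$R=(\{1,2\},1,1,\dots,1,3),\qquad R'=(2,\{1,3\},1,\dots,1,3),$$

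so that $C(R)=\{a,b\}$ and $C(R')=\{b,c\}$. Table 1 lists the resulting values.

*Table 1: Distances in Example 3.1, in units of $\delta$.*

| Pair | $d^R_0$ | $h$ | $d^R_1$ | $d^R_{\alpha,\beta}$ |
|---|---|---|---|---|
| $(a,b)$ | 1 | 1 | 1 | $1$ |
| $(a,R)$, $(R,b)$ | 0 | 0 | 1 | $\alpha$ |
| $(R,R')$ | 0 | 1 | 1 | $\alpha+\beta$ |
| $(a,R')$ | 1 | 1 | 2 | $1+\alpha$ |

With $\beta=0$ we obtain, for every $\alpha<1$,

$$d^R_\alpha(a,R')=(1+\alpha)\delta>2\alpha\delta=d^R_\alpha(a,R)+d^R_\alpha(R,R').$$

The ratio $(1+\alpha)/(2\alpha)$ also exceeds $1/(2\alpha)$ for $\alpha>0$. This contradicts the metric and relaxed-metric assertions of Theorems 3.1 and 3.2 of [3]. For $n=4$ and $\alpha=1/2$, the violation reads $1/2>1/6+1/6$ for both distances.

### 3.2. Extension to General Soft Clusterings

We can now state the main result.

**Theorem 3.2.** *Let $0<\alpha\le1$ and $0\le\beta\le1-\alpha$, and let $K,\rho,\Lambda$ be given by (5). For every base metric, $d^E_{\alpha,\beta}$ is a semi-metric on evidential clusterings which is $K$-strong, $\rho$-relaxed and within a factor $\Lambda$ of a metric.*

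*For the Rand distance and for the partition distance:*

- *$K$ and $\rho$ are the least possible constants, for every $n\ge4$ and $k\ge3$;*
- *for every $k\ge2$, $\Lambda$ is the least constant valid for all $n$.*

*Proof.* The cost $d^R_{\alpha,\beta}$ is symmetric and vanishes exactly on the diagonal. A coupling supported on the diagonal exists exactly when the two distributions agree. Hence $d^E_{\alpha,\beta}$ is a semi-metric.

We use the standard gluing argument [17]. Given optimal couplings $\sigma_{12}$ and $\sigma_{23}$ for a cost $f^R$, put

$$\sigma(R_1,R_2,R_3)=\frac{\sigma_{12}(R_1,R_2)\,\sigma_{23}(R_2,R_3)}{m_{M_2}(R_2)},$$

with value zero when the denominator vanishes. This distribution has marginals $\sigma_{12}$ and $\sigma_{23}$, and its $(R_1,R_3)$-marginal couples $m_{M_1}$ with $m_{M_3}$. Taking expectations shows that any inequality

$$f^R(R_1,R_3)\le K_1f^R(R_1,R_2)+K_2f^R(R_2,R_3)$$

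valid for all triples passes to $f^E$. Together with Theorem 3.1, this gives the constants $K$ and $\rho$, and shows that $g^E$ is a metric. Since (3) is monotone and homogeneous in the cost, $g^E\le d^E_{\alpha,\beta}\le\Lambda g^E$.

For sharpness, let $K'$ and $\rho'$ be valid constants. The triples $(a,R,b)$ and $(R',R,a)$ of Example 3.1 give

$$1\le\alpha+K'\alpha,\qquad1+\alpha\le\alpha+\beta+K'\alpha,\qquad1\le2\alpha\rho',\qquad1+\alpha\le(2\alpha+\beta)\rho'.$$

Hence $K'\ge K$ and $\rho'\ge\rho$.

Finally, let $n\ge2N$. Let $c_j$ place the first $j$ objects in cluster 2 and the others in cluster 1. Consider the chain of rough clusterings

$$\{c_0\},\ \{c_0,c_1\},\ \{c_1,c_2\},\ \dots,\ \{c_{N-1},c_N\},\ \{c_N\}.$$

By (2), in units of $d(c_0,c_1)$, its two outer steps have length $\alpha$ and its $N-1$ inner steps have length $\alpha+\beta$. The distance between its ends tends to $N$ as $n\to\infty$. By (1), a factor valid for all $n$ is therefore at least

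$$\frac{N}{2\alpha+(N-1)(\alpha+\beta)}.$$

Taking $N=1$ gives $1/(2\alpha)$, and letting $N\to\infty$ gives $1/(\alpha+\beta)$. The larger of these is $\Lambda$. □

The case $\beta=0$ gives the correct statement for the original measure.

**Corollary 3.1.** *Let $d$ be the Rand or the partition distance, with $n\ge4$ and $k\ge3$. Let $0<\alpha\le1$. Then:*

- *$d^E_\alpha$ is a metric if and only if $\alpha=1$;*
- *for any $\rho\ge1$, it is $\rho$-relaxed if and only if $\alpha\ge1/(2\rho-1)$;*
- *for $p>0$, $(d^E_\alpha)^p$ is a metric if and only if $p\le\log2/\log(1+1/\alpha)$.*

*The "if" parts hold for every base metric and all $n,k$.*

*Proof.* For $\beta=0$, the first two constants of Theorem 3.2 are $1/\alpha$ and $(1+\alpha)/(2\alpha)$. This gives the first two claims. Lemma 2.1 gives sufficiency in the third. For necessity, the triple $(a,R,R')$ requires $(1+\alpha)^p\le2\alpha^p$. □

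The case $\beta=\min\{\alpha,1-\alpha\}$ gives the properties asserted in [3], in a stronger form, for the corrected measure.

**Corollary 3.2.** *Let $d$ be any base metric.*

- *If $\alpha\ge1/2$, then $D^E_\alpha$ is a metric.*
- *If $0<\alpha<1/2$, then $D^E_\alpha$ is $\frac{1-\alpha}{\alpha}$-strong and within a factor $\frac1{2\alpha}$ of a metric. Moreover, $(D^E_\alpha)^p$ is a metric for $0<p\le\log2/\log(1/\alpha)$.*
- *For any $\rho\ge1$ and $\alpha\ge1/(2\rho)$, all evidential clusterings $M_0,\dots,M_N$ satisfy*

$$D^E_\alpha(M_0,M_N)\le\rho\sum_{i=1}^ND^E_\alpha(M_{i-1},M_i).$$

*Proof.* If $\alpha\ge1/2$, then $\theta=1-\alpha$ and $K=1$. Otherwise $\theta=\alpha$, so $K=(1-\alpha)/\alpha$ and $\Lambda=1/(2\alpha)$. Apply Theorem 3.2, Lemma 2.1 and (1). □

The remaining assertion of [3, Theorem 3.2], that $1-d^E_0$ is a consistency, is unaffected, since $D^E_0=d^E_0$.

The original measure can still be a metric for some $\alpha<1$ when the base metric is special. Let $\kappa\in[0,1]$ be the least number such that all partitions $a,b,c$ satisfy

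$$d(a,c)\le\max\{d(a,b),d(b,c)\}+\kappa\min\{d(a,b),d(b,c)\}.\tag{7}$$

**Proposition 3.2.** *If $\alpha\ge1/(2-\kappa)$, then $d^E_\alpha$ is a metric. For $k=2$ and $n\ge4$, it is a metric for the Rand distance if and only if $\alpha\ge\frac{n-1}{n+1}$, and for the partition distance if and only if $\alpha=1$.*

*Proof.* Use the notation of (6), reversing the triple if necessary so that $H_2\le H_1$. The right side of (7) is non-decreasing in both distances. Passing twice to a nearest point therefore gives $\max\{s,t\}\le H_1+\kappa H_2$. Also $u\le u_1+H_2$. Hence

$$d^R_\alpha(R_1,R_3)\le d^R_\alpha(R_1,R_2)+(\alpha\kappa+1-\alpha)H_2.$$

If $\alpha(2-\kappa)\ge1$, the last term is at most $\alpha H_2\le d^R_\alpha(R_2,R_3)$. Gluing proves the first claim.

Now let $k=2$. Given three hard clusterings, group the objects by their triple of labels, identifying complementary triples. This gives four classes, of sizes $n_1\ge n_2\ge n_3\ge n_4\ge0$. Put

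$$A=n_1n_2+n_3n_4,\qquad B=n_1n_3+n_2n_4,\qquad G=n_1n_4+n_2n_3,$$

so that $A\ge B\ge G$. The three pairs of clusterings correspond to the three ways of splitting the classes into two pairs. By (2), their Rand distances are proportional to $B+G\le A+G\le A+B$.

We have $B\le(n-2)G$. This is clear if $n_3=0$, and otherwise it follows from $n_1\le(n-2)n_2$ and $n_2\le n_1$. Equivalently, $B-G\le\frac{n-3}{n-1}(B+G)$. Thus $\kappa\le\frac{n-3}{n-1}$, and $\alpha\ge\frac{n-1}{n+1}$ suffices.

For necessity, use $\{c_0\}$, $\{c_0,c_1\}$ and $\{c_1,c_2\}$, with $c_j$ as in the proof of Theorem 3.2. For the Rand distance, the triangle inequality reads

$$2\alpha(n-2)+(1-\alpha)(n-1)\le2\alpha(n-1),$$

that is, $\alpha\ge\frac{n-1}{n+1}$. For the partition distance it reads $1+\alpha\le2\alpha$. □

**Remark.** For ultrametrics $\kappa=0$, so the threshold $1/2$ stated in [3] is correct in that case. This includes the discrete metric on a two-element frame, on which the polynomial-time indices of [3, Section 4] are built. Example 3.1 does not concern those indices.

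### 3.3. Optimality of the Corrected Measure

The constants of Corollary 3.2 cannot be improved by a different construction with the same price for ambiguity, whether or not it uses optimal transport. This holds for each base metric separately.

**Theorem 3.3.** *Let $d$ be any base metric, let $0<\alpha\le1$, and let $\Delta$ be any $\alpha$-calibrated semi-metric on rough clusterings.*

- *If $\Delta$ is $K'$-strong, then $K'\ge K_\alpha:=\max\{1,(1-\alpha)/\alpha\}$.*
- *If $\Delta$ is $\rho'$-relaxed, or within a factor $\rho'$ of a metric, then $\rho'\ge\max\{1,1/(2\alpha)\}$.*
- *If $\alpha<1/2$ and $\Delta^p$ is a metric, then $p\le\log2/\log(1/\alpha)$.*

*The measure $D^E_\alpha$ attains all these bounds simultaneously, on all evidential clusterings.*

*Proof.* Taking $y=x\ne z$ in the definitions gives $K',\rho'\ge1$. Let $a=(1,1,\dots,1)$, $b=(2,1,\dots,1)$ and $R=(\{1,2\},1,\dots,1)$. Calibration gives

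$$\Delta(a,b)=d(a,b),\qquad\Delta(a,R)=\Delta(R,b)=\alpha\, d(a,b).$$

The three hypotheses imply $1\le\alpha+K'\alpha$, $1\le2\alpha\rho'$ and $1\le2\alpha^p$, respectively. Attainment follows from Proposition 3.1 and Corollary 3.2. □

We next show that (4) is the smallest correction attaining $K_\alpha$, even among non-linear formulas. Call $(d^R_0,h,d^R_1)$ the *profile* of a pair of rough clusterings. Let $\Phi_\alpha(u,v,w)$ be the value of (4) at the profile $(u,v,w)$.

**Theorem 3.4.** *Let $0<\alpha\le1$, and let $\Phi$ be any function on $\{(u,v,w):0\le u\le v\le w\}$. Suppose that $\Delta=\Phi(d^R_0,h,d^R_1)$ is an $\alpha$-calibrated, $K_\alpha$-strong semi-metric for all $X$, $\Omega$ and all base metrics, normalized or not. Then $\Phi\ge\Phi_\alpha$. If $\alpha\ge1/2$, then $\Phi=\Phi_\alpha$.*

*Proof.* Clearly $\Phi(0,0,0)=0$. Fix $u\le v\le w$ with $u\ge0$ and $w>0$.

*Lower bound.* Take $k=2$ and objects $x_0,x_1,x_2,x_3$. Give $x_1,x_2,x_3$ the weights $u$, $v-u$ and $w-u$, omitting any object of weight zero. Label every partition so that $x_0$ is in cluster 1, and let $d$ be the weighted Hamming distance between the remaining labels. Consider

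$$a=(1,1,1,1),\qquad R_1=(1,1,\{1,2\},1),\qquad R_2=(1,2,2,\{1,2\}).$$

The profile of $(R_1,R_2)$ is $(u,v,w)$. Calibration gives $\Delta(R_1,a)=\alpha(v-u)$ and $\Delta(R_2,a)=v+\alpha(w-u)$. Therefore

$$\Phi(u,v,w)\ge\Delta(R_2,a)-K_\alpha\Delta(R_1,a)=v+\alpha(w-u)-\max\{\alpha,1-\alpha\}(v-u)=\Phi_\alpha(u,v,w).$$

When $u=v$, the clustering $R_1$ is hard, and calibration gives the equality

$$\Phi(v,v,w)=\alpha w+(1-\alpha)v.\tag{8}$$

*Upper bound.* Let $\alpha\ge1/2$, so that $\Delta$ is a metric. By (8), we may assume $u<v$. Consider the subsets of the real line

$$S_0=\{0,\ u+v\},\qquad S_1=S_0+\tfrac v2,\qquad S_2=S_0+v,\qquad S_3=S_2\cup\{u+v+w\}.$$

The consecutive pairs have profiles $(\frac v2,\frac v2,\frac v2)$, $(\frac v2,\frac v2,\frac v2)$ and $(0,0,w-v)$. The pair $(S_0,S_3)$ has profile $(u,v,w)$.

To realize these sets as rough clusterings, take $n=5$ and $k=3$, and fix three objects in clusters 1, 2 and 3. The nine label pairs of the other two objects give distinct partitions. Define, in terms of these pairs,

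$$T_0=\{1,2\}\times\{2\},\quad T_1=\{1,2\}\times\{1\},\quad T_2=\{1,2\}\times\{3\},\quad T_3=\{1,2,3\}\times\{3\}.$$

If $u=0$, replace $T_0$ by $\{1\}\times\{2,3\}$. If $v=w$, replace $T_3$ by $T_2$. The $T_i$ are rough clusterings with the same sizes and pattern of intersections as the $S_i$. Hence there is an injection $\varphi$ from the set of partitions into $\mathbb R$ with $\varphi(T_i)=S_i$ for each $i$.

For the base metric $|\varphi(\cdot)-\varphi(\cdot)|$, the triangle inequality and (8) give

$$\Phi(u,v,w)\le\tfrac v2+\tfrac v2+\alpha(w-v)=\Phi_\alpha(u,v,w).\qquad\square$$

## 4. Computational Complexity for Fuzzy Clusterings

Between fuzzy clusterings, every $d^E_{\alpha,\beta}$ equals the Wasserstein distance $W$ between the two induced distributions on partitions. In this section, we show that computing $W$ is hard for the Rand and partition distances.

Optimal transport between product distributions is known to be #P-hard for Euclidean costs [16] and for total variation [1]. Here the cost is a fixed distance between unlabeled partitions, so a separate argument is needed. The key observation is that, with two clusters, relabeling one object gives the same partition as relabeling all the others.

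Let $k=2$ and $X=\{x_0,\dots,x_r\}$, so that $n=r+1$. Given $\varepsilon\in[-1,1]^r$, let $F^+$ and $F^-$ both assign $x_i$ to cluster 1 with probability $(1+\varepsilon_i)/2$, for $i\ge1$. Let $F^+$ place $x_0$ in cluster 1, and let $F^-$ place it in cluster 2. Put

$$P(s)=2^{-r}\prod_{i=1}^r(1+\varepsilon_is_i),\qquad s\in\{-1,1\}^r.$$

**Lemma 4.1.** *Let $\delta=2/n$ for the Rand distance and $\delta=1/(n-1)$ for the partition distance. Then*

$$W(F^+,F^-)=\frac\delta2\sum_s|P(s)-P(-s)|.$$

*Proof.* Encode a partition by the vector $s$ with $s_i=1$ exactly when $x_i$ is in the block of $x_0$. Its probability is $P(s)$ under $F^+$ and $P(-s)$ under $F^-$.

By (2), distinct partitions are at distance at least $\delta$. Every coupling has off-diagonal mass at least $\frac12\sum_s|P(s)-P(-s)|$. This gives the lower bound.

The partitions $s$ and $-s$ differ by moving $x_0$ alone, so their distance is exactly $\delta$. Keep the mass $\min\{P(s),P(-s)\}$ at $s$, and send the rest of $P(s)$ to $-s$. This is a coupling, and it attains the bound. □

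**Theorem 4.1.** *Let $d$ be the Rand or the partition distance. Computing $W$ exactly between two fuzzy clusterings, given by rational membership degrees in binary, is #P-hard under polynomial-time Turing reductions. This holds even if $k=2$ and the two clusterings differ in a single object.*

*Proof.* For a non-zero integer vector $v\in\mathbb Z^r$, let $Z(v)=\sum_{s\in\{-1,1\}^r}|v\cdot s|$. Set

$$V=\sum_i|v_i|,\qquad\eta=2^{-r-1}V^{-2},\qquad\varepsilon=\eta v.$$

The resulting membership degrees have polynomial bit length. Expanding the product,

$$2^{r-1}\big(P(s)-P(-s)\big)=\sum_{\substack{I\subseteq\{1,\dots,r\}\\|I|\text{ odd}}}\eta^{|I|}\prod_{i\in I}v_is_i=\eta\,v\cdot s+E(s),$$

where $|E(s)|\le\sum_{j\ge3}(\eta V)^j/j!\le(\eta V)^3$. By Lemma 4.1,

$$\left|\frac{2^r}{\delta\eta}\,W(F^+,F^-)-Z(v)\right|\le2^r\eta^2V^3<\frac12.$$

Thus one evaluation of $W$ determines the integer $Z(v)$.

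The number $2^{-r}Z(v)$ is the Khintchine constant of $v$, whose #P-hardness was shown by Gopalan et al. [9]. We include a short reduction for completeness. Given positive integers $w_1,\dots,w_q$ and $b$, it is #P-hard to compute the number $N$ of sets $I\subseteq\{1,\dots,q\}$ with $\sum_{i\in I}w_i\le b$. This is #Knapsack; see [16, Section 2].

With $t=2b-\sum_iw_i$, the number $N$ counts the vectors $s\in\{-1,1\}^q$ with $w\cdot s\le t$. Append $t$ to $w$ as a last coordinate. The symmetry $s\mapsto-s$ gives $Z(w,t)=2\sum_s|w\cdot s-t|$, and likewise for $t+1$. For an integer $y$, the difference $|y-t-1|-|y-t|$ is $1$ if $y\le t$ and $-1$ otherwise. Hence

$$Z(w,t+1)-Z(w,t)=4N-2^{q+1},$$

and two evaluations of $W$ determine $N$. □

## 5. Conclusion

In this article, we determined the sharp triangle inequalities of a family of transport-based measures containing the measure of [3]. That measure does not have the metric properties originally stated. The corrected measure has them for every base metric, and leaves the interval endpoints and all comparisons with a hard clustering unchanged.

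Table 2 summarizes the constants. Those of $d^E_\alpha$ are sharp for the Rand and partition distances, in the sense of Theorem 3.2. Those of $D^E_\alpha$ are optimal among calibrated measures, for every base metric.

*Table 2: Constants valid for every base metric.*

| Measure | Relaxed, $\rho$ | Strong, $K$ | Factor from a metric, $\Lambda$ |
|---|---|---|---|
| $d^E_\alpha$, $0<\alpha\le1$ | $\frac{1+\alpha}{2\alpha}$ | $\frac1\alpha$ | $\frac1\alpha$ |
| $D^E_\alpha$, $0<\alpha<\frac12$ | $\frac1{2\alpha}$ | $\frac{1-\alpha}\alpha$ | $\frac1{2\alpha}$ |
| $D^E_\alpha$, $\frac12\le\alpha\le1$ | $1$ | $1$ | $1$ |

Two problems remain open:

- Theorem 4.1 answers the complexity question of [3] for the Rand and partition distances. We have not settled it for arbitrary base metrics, such as the variation of information.
- Corollary 3.1 and Proposition 3.2 determine when $d^E_\alpha$ is a metric for those two distances and $n\ge4$. For an arbitrary base metric, we only know that $\alpha\ge1/2$ is necessary and $\alpha\ge1/(2-\kappa)$ is sufficient.

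## References

[1] Bhattacharyya, A., Gayen, S., Meel, K.S., Myrisiotis, D., Pavan, A., Vinodchandran, N.V., 2024. Total variation distance for product distributions is #P-complete. arXiv:2405.08255.

[2] Campagner, A., Ciucci, D., Denœux, T., 2022. A distributional approach for soft clustering comparison and evaluation, in: BELIEF 2022, Springer. pp. 3–12.

[3] Campagner, A., Ciucci, D., Denœux, T., 2023. A general framework for evaluating and comparing soft clusterings. Information Sciences 623, 70–93. Statement numbers follow the authors' manuscript.

[4] Campagner, A., Ciucci, D., Denœux, T., 2023. A distributional framework for evaluation, comparison and uncertainty quantification in soft clustering. International Journal of Approximate Reasoning 162, 109008.

[5] Day, W.H., 1981. The complexity of computing metric distances between partitions. Mathematical Social Sciences 1, 269–287.

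[6] Denœux, T., Li, S., Sriboonchitta, S., 2018. Evaluating and comparing soft partitions: An approach based on Dempster–Shafer theory. IEEE Transactions on Fuzzy Systems 26, 1231–1244.

[7] Dubuisson, M.P., Jain, A.K., 1994. A modified Hausdorff distance for object matching, in: 12th International Conference on Pattern Recognition, pp. 566–568.

[8] Fagin, R., Kumar, R., Sivakumar, D., 2003. Comparing top k lists. SIAM Journal on Discrete Mathematics 17, 134–160.

[9] Gopalan, P., Nisan, N., Roughgarden, T., 2015. Public projects, Boolean functions, and the borders of Border's theorem. arXiv:1504.07687.

[10] Hüllermeier, E., Rifqi, M., Henzgen, S., Senge, R., 2012. Comparing fuzzy partitions: A generalization of the Rand index and related measures. IEEE Transactions on Fuzzy Systems 20, 546–556.

[11] Jaffray, J.Y., 1989. Linear utility theory for belief functions. Operations Research Letters 8, 107–112.

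[12] Kirk, W., Shahzad, N., 2014. Fixed Point Theory in Distance Spaces. Springer.

[13] Macías, R.A., Segovia, C., 1979. Lipschitz functions on spaces of homogeneous type. Advances in Mathematics 33, 257–270.

[14] Pompeiu, D., 1905. Sur la continuité des fonctions de variables complexes. Annales de la Faculté des Sciences de Toulouse 7, 265–315.

[15] Rand, W.M., 1971. Objective criteria for the evaluation of clustering methods. Journal of the American Statistical Association 66, 846–850.

[16] Taşkesen, B., Shafieezadeh-Abadeh, S., Kuhn, D., Natarajan, K., 2022. Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161.

[17] Villani, C., 2003. Topics in Optimal Transportation. American Mathematical Society.
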